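# On the worst-case error of iterations for the nonlinear matrix equation $X+A^Hf(X)^{-1}A=Q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang computes the maximal solution $X_M$ of the $n\times n$ equation $X+A^Hf(X)^{-1}A=Q$ by accelerating a fixed-point sequence $X_k$. Here $f$ is a continuous positive involution that respects sums and products, such as the identity or complex conjugation. Assuming only that a positive definite solution exists, we prove that the total relative error $\log\det(X_M^{-1}X_k)$ is at most $(1+o(1))n^2/k$ as $n$ and $k/n$ tend to infinity. Two families of real equations show that this bound is asymptotically sharp. In the first, one eigenvalue carries the error. In the second, many eigenvalues share it: if $j\to\infty$, $j/n\to0$ and $k\ge n^2/j$, the worst case of the logarithm of the $j$th largest eigenvalue of $X_M^{-1}X_k$ is $(1+o(1))n^2/(jk)$. Consequently, in exact arithmetic, the acceleration of order $r$ needs $\log_r(n^2/\eta)+O(1)$ steps in the worst case to reach relative accuracy $\eta\le1$.

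*Keywords:* Nonlinear matrix equation, Maximal positive definite solution, Doubling algorithm, Critical case, Lower bound, Gramian

*MSC:* 15A24, 15A45, 65H10

## 1. Introduction

We study the nonlinear matrix equation

$$X+A^Hf(X)^{-1}A=Q,\tag{1}$$

where $A,Q\in\mathbb C^{n\times n}$ and $Q$ is Hermitian. Following Chiang [2], we let $f$ be a continuous operator on $\mathbb C^{n\times n}$ with these properties:

- (a1) $f(f(X))=X$.
- (a2) $f(X+Y)=f(X)+f(Y)$.
- (a3) Either $f(XY)=f(X)f(Y)$ for all $X,Y$, or $f(XY)=f(Y)f(X)$ for all $X,Y$.
- (a4) $f(X)\ge0$ if $X\ge0$.

On Hermitian matrices there are only two types of such operators.

**Proposition 1.1.** *There is a unitary $Z$ such that either $f(X)=ZXZ^H$ for all Hermitian $X$ (linear type), or $f(X)=Z\overline XZ^H$ for all Hermitian $X$ (conjugate type).*

*Proof.* By (a2) and (a4), $f$ preserves Hermitian matrices. If $f$ reverses products, replace it by $X\mapsto f(X)^H$, which agrees with $f$ on Hermitian matrices. We then have an automorphism of the real algebra $\mathbb C^{n\times n}$, and it sends $iI$ to $\pm iI$. By the Skolem–Noether theorem it is $ZXZ^{-1}$ or $Z\overline XZ^{-1}$. Since Hermitian matrices are preserved, $Z^HZ$ commutes with all of them and is scalar. ∎

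Replacing $A$ by $Z^HA$, we may assume that $f(X)=X$ or $f(X)=\overline X$.

Throughout, Eq. (1) is assumed to have a positive definite solution. The iteration

$$X_1=Q,\qquad X_{k+1}=Q-A^Hf(X_k)^{-1}A\tag{2}$$

is order preserving, so $X_k$ decreases and stays above every positive definite solution. Its limit is therefore the maximal solution $X_M$ [2, 4]. The algorithms in [2] use a group-like law to jump along this sequence. In particular, the acceleration of order $r$ returns $X_{2r^{s-1}}$ at step $s$.

For $f(X)=X$, the rate of (2) was studied by Guo and Lancaster [7], and quadratically convergent methods were analyzed by Meini [12] and by Lin and Xu [11]. In the critical case these methods converge linearly with rate $1/2$ [3, 6]. The rate $1/r$ for the acceleration of order $r$ is stated in [2, Theorem 4.1]. See also [10] for the acceleration and [15] for the conjugate equation. These convergence results concern one fixed equation, and their constants depend on it.

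We ask what can be guaranteed for all equations of size $n$ at once. Let

$$\varepsilon_1(k)\ge\dots\ge\varepsilon_n(k)\ge0$$

be the logarithms of the eigenvalues of $X_M^{-1}X_k$, and put

$$\delta(k)=\sum_{j=1}^n\varepsilon_j(k)=\log\frac{\det X_k}{\det X_M},\qquad \tilde n=n+4n^{1/3}.$$

Thus $X_M\le X_k\le e^{\varepsilon_1(k)}X_M$. We prove, for every $f$ as above, that

$$\delta(k)\le\frac{\tilde n^2}{k-\tilde n-2}\qquad\text{for }k\ge2\tilde n+2.\tag{3}$$

We also show that the worst case of $\varepsilon_1(k)$ alone is at least $n^2/(k+1)$.

Inequality (3) bounds $\varepsilon_j(k)$ by about $n^2/(jk)$. A direct sum of $j$ worst equations of size $n/j$ gives only about $n^2/(j^2k)$, so one might expect a better bound. Our second example shows that there is none when $1\ll j\ll n$ and $k\ge n^2/j$.

The closest uniform estimates that we know of are scalar. Let $g$ be a sum of $n$ exponentials whose exponents have nonnegative real parts. Improving on Halász, Kós [8] proved $|g(0)|\le2n\|g\|_{L_2[0,1]}$. Denisov reduced the constant to $\pi n/2$, and polynomials show that it cannot be less than $n$; see Erdélyi [5]. The constructions behind these inequalities can be used to bound $\varepsilon_1(k)$ by a multiple of $n^2/k$. They treat one direction at a time, and so give only $O(n^3/k)$ for $\delta(k)$. Our proof of (3) is different. Our first example is a matrix form of the polynomial example just mentioned. Related $1/k$ asymptotics for a fixed scalar prediction problem are discussed in [1, Section 2].

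The following standard facts will be needed. We write $\mathcal P$ for the space of real polynomials of degree less than $n$.

**Lemma 1.1.**

1. *(Sherman–Morrison–Woodbury formula, SMWF.) If $W>0$, then*
$$I-(I+M^HW^{-1}M)^{-1}=M^H(W+MM^H)^{-1}M.$$
2. *For $k\ge n$, with a constant $c_n>0$ independent of $k$,*
$$H_k:=\det\Big[\sum_{i=0}^{k-1}i^{a+b}\Big]_{a,b=0}^{n-1}=c_n\prod_{l=0}^{n-1}(k-l)(k-l+1)\cdots(k+l).$$
3. *For $g\in\mathcal P$ and $a<x<b$,*
$$g(x)^2\le\frac{n}{\sqrt{(x-a)(b-x)}}\int_a^bg^2.$$
4. *For $g\in\mathcal P$ and $\gamma>0$,*
$$\int_0^\infty xg^2e^{-\gamma x}dx\le\frac{4n}{\gamma}\int_0^\infty g^2e^{-\gamma x}dx.$$

Part 2 is the product of the squared norms of the monic discrete Chebyshev polynomials [14, Section 2.8]. Part 3 follows from the Cauchy–Schwarz inequality and Bernstein's bound $\sin\theta\,P_l(\cos\theta)^2\le2/(\pi l)$, $l\ge1$, for Legendre polynomials [14, Theorem 7.3.3]. Part 4 is Gershgorin's theorem for the Laguerre Jacobi matrix, whose absolute row sums are at most $4n-2$.

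We denote the spectral radius by $\rho(\cdot)$. For $0\le y\le x$ and $x>0$, put

$$\Lambda(x,y)=(x+y)\log\Big(1+\frac yx\Big)+(x-y)\log\Big(1-\frac yx\Big)=\frac{y^2}{x}\,\varphi\Big(\frac yx\Big),$$

where $0\log0=0$ and $\varphi(\theta)=\sum_{l\ge1}\theta^{2l-2}/(l(2l-1))$. On $[0,1]$ the function $\varphi$ increases continuously from $1$ to $\log4$, and $\varphi(\theta)\le1+\theta/2$. Hence

$$\frac{y^2}{x}\le\Lambda(x,y)\le\frac{y^2}{x-y/2}.\tag{4}$$

Section 2 expresses the error through a Gramian. Section 3 proves (3), and Section 4 constructs the two examples. Section 5 applies the results to the accelerated iteration, and Section 6 lists what is not settled here.

## 2. The error formula based on SMWF

For nonsingular $S$, the substitution

$$(A,Q,X)\mapsto\big(f(S)^HAS,\;S^HQS,\;S^HXS\big)$$

preserves Eq. (1), iteration (2) and the numbers $\varepsilon_j(k)$. We may therefore normalize $X_M=I$, so that $Q=I+A^HA$. For even indices, the error formula below is that of [2, Lemma 3.1].

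**Lemma 2.1.** *Let $Q=I+A^HA$. Define $M_0=I$, $W_0=0$ and*

$$M_{k+1}=f(M_k)A,\qquad W_{k+1}=f(W_k+M_kM_k^H).$$

*Put $T=f(A)A$ and $G=I+f(A)f(A)^H$. Then the following hold for $k\ge1$.*

1. *$X_k=I+M_k^HW_k^{-1}M_k$. Thus $X_k$ has the same eigenvalues as $W_k^{-1}f(W_{k+1})$, and $\det X_k=\det W_{k+1}/\det W_k$.*
2. *$W_{2k}=\sum_{l=0}^{k-1}T^lG(T^l)^H$.*
3. *If $f$ is the identity or $A$ is real, then $M_k=A^k$ and $W_k=\sum_{l=0}^{k-1}A^l(A^l)^H$.*
4. *If $X_M=I$, then $\rho(T)\le1$.*

*Proof.*

1. We have $M_1=A$ and $W_1=I$, and all later $W_k$ are positive definite. The formula follows by induction from SMWF and
$$X_{k+1}-I=A^Hf(I-X_k^{-1})A.$$
The matrices $M_k^HW_k^{-1}M_k$ and $W_k^{-1}M_kM_k^H$ have the same eigenvalues, which gives the other assertions.

2. Since $M_{k+2}=M_kT$, we have $M_{2l}=T^l$ and $f(M_{2l+1})=T^lf(A)$. Hence $W_{2l+2}=W_{2l}+T^lG(T^l)^H$.

3. In these cases $f$ fixes every matrix in the recursion.

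4. Let $v^HT=\lambda v^H$ with $v\ne0$. Part 2 gives $W_{2k+2}\ge W_{2k}$ and $v^HW_{2k+2}v\ge|\lambda|^2v^HW_{2k}v$. Therefore
$$|\lambda|^2\le\frac{\det W_{2k+2}}{\det W_{2k}}=\det X_{2k}\det X_{2k+1}\to1.\qquad∎$$

## 3. The convergence analysis of iteration (2)

By Lemma 2.1, we need to bound the growth of the determinant of a Gramian. We add one eigenvalue at a time. The next lemma shows that the new eigenvalue can increase the error substantially only at an index where the error is also decreasing quickly.

Let $T$ be nonsingular and lower triangular, with $|t_{\nu\nu}|\le1$ for all $\nu$. For $i\ge1$ put $\Delta_i=\sum_{l=0}^{i-1}T^l(T^l)^H$. Let $\tau_\nu(i)$ be the leading principal minor of $\Delta_i$ of order $\nu$, with $\tau_0=1$, and set

$$d_\nu(i)=\log\frac{\tau_\nu(i+1)}{\tau_\nu(i)}.$$

**Lemma 3.1.** *There are numbers $\alpha_\nu(i)\in[0,1)$, with $\alpha_0(i)=0$, such that for $1\le\nu\le n$ and $i\ge1$,*

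$$d_\nu(i+1)-d_\nu(i)\le\log\big(1-\alpha_\nu(i)^2\big),\tag{5}$$

$$d_\nu(i)-d_{\nu-1}(i)\le\log\frac{1+\alpha_{\nu-1}(i)}{1-\alpha_\nu(i)}.\tag{6}$$

*Proof.* Fix $i$, and write $\Delta_i=LL^H$ with $L$ lower triangular. Let $u_l^H$ and $v_l^H$ be the rows of $U=L^{-1}T^{-1}$ and $V=L^{-1}T^i$. For $0\le\nu\le n$ define

$$S_\nu=\begin{bmatrix}P_\nu&C_\nu\\C_\nu^H&R_\nu\end{bmatrix}=I_{2n}+\sum_{l=1}^{\nu}\begin{bmatrix}u_l\\v_l\end{bmatrix}\begin{bmatrix}u_l\\v_l\end{bmatrix}^H,\qquad \Theta_\nu=P_\nu^{-1/2}C_\nu R_\nu^{-1/2}.$$

Let $\alpha_\nu=\alpha_\nu(i)=\|\Theta_\nu\|_2$. Then $\alpha_0=0$, and $\alpha_\nu<1$ because $S_\nu>0$.

From $\Delta_{i+1}=I+T\Delta_iT^H=\Delta_i+T^i(T^i)^H$ we obtain

$$I+UU^H=U\Delta_{i+1}U^H,\qquad I+VV^H=L^{-1}\Delta_{i+1}L^{-H},\qquad I+UU^H+VV^H=U\Delta_{i+2}U^H.$$

The matrices $U$ and $L^{-1}$ are lower triangular. Take leading minors of order $\nu$ and use $\det(I+MM^H)=\det(I+M^HM)$. With $\pi_\nu=|t_{11}\cdots t_{\nu\nu}|^2$, this gives

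$$\det P_\nu=\frac{e^{d_\nu(i)}}{\pi_\nu},\qquad \det R_\nu=e^{d_\nu(i)},\qquad \det S_\nu=\frac{e^{d_\nu(i)+d_\nu(i+1)}}{\pi_\nu}.\tag{7}$$

Consequently

$$e^{d_\nu(i+1)-d_\nu(i)}=\frac{\det S_\nu}{\det P_\nu\det R_\nu}=\det(I-\Theta_\nu^H\Theta_\nu)\le1-\alpha_\nu^2,$$

which is (5).

For (6), put $x=P_{\nu-1}^{-1}u_\nu$, $y=R_{\nu-1}^{-1}v_\nu$, $p=u_\nu^Hx$ and $q=v_\nu^Hy$. By (7) and the determinant formula for a rank-one update,

$$1+q=e^{d_\nu(i)-d_{\nu-1}(i)},\qquad 1+p=\frac{1+q}{|t_{\nu\nu}|^2}.$$

Since $|t_{\nu\nu}|\le1$ and $v_\nu\ne0$, we have $p\ge q>0$. Also $x^HP_{\nu-1}x=p$ and $x^HP_\nu x=p(1+p)$, and likewise for $y$, $R$ and $q$. Hence

$$pq=x^H(C_\nu-C_{\nu-1})y\le\alpha_\nu\sqrt{p(1+p)q(1+q)}+\alpha_{\nu-1}\sqrt{pq}.$$

Divide by the first square root and use $p\ge q$ on both sides:

$$\frac q{1+q}\le\sqrt{\frac{pq}{(1+p)(1+q)}}\le\alpha_\nu+\frac{\alpha_{\nu-1}}{1+q}.$$

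Thus $(1+q)(1-\alpha_\nu)\le1+\alpha_{\nu-1}$, which is (6). ∎

**Remark 3.1.** The matrix $\Theta_\nu$ is a partial autocorrelation matrix, and the determinant identity behind (5) is classical in multichannel prediction [13]. The additional ingredient here is the comparison (6) between consecutive dimensions.

We now sum the two inequalities along a path.

**Lemma 3.2.** *For integers $1\le J_1<J_2<\dots<J_{n+1}\le k$,*

$$d_n(k)\le\sum_{\nu=1}^n\Bigg[\sum_{J_\nu\le i\le J_{\nu+1}}\log\big(1+\alpha_\nu(i)\big)+\sum_{J_\nu<i<J_{\nu+1}}\log\big(1-\alpha_\nu(i)\big)\Bigg].\tag{8}$$

*Proof.* By (5), $d_n$ is nonincreasing. Since $d_0=0$,

$$d_n(k)\le d_n(J_{n+1})=\sum_{\nu=1}^n\big[d_\nu(J_{\nu+1})-d_{\nu-1}(J_\nu)\big].$$

By (5) and (6), the $\nu$th summand is at most

$$\log\big(1+\alpha_{\nu-1}(J_\nu)\big)-\log\big(1-\alpha_\nu(J_\nu)\big)+\sum_{J_\nu\le i<J_{\nu+1}}\log\big(1-\alpha_\nu(i)^2\big).$$

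Collect the terms that contain each $\alpha_\nu$, and add the nonnegative term $\log(1+\alpha_n(J_{n+1}))$. ∎

The sharp leading constant comes from averaging (8) over translates of the path.

**Theorem 3.1.** *Let $T,G\in\mathbb C^{n\times n}$ with $\rho(T)\le1$ and $G>0$, and let $\Delta_k=\sum_{l=0}^{k-1}T^lG(T^l)^H$. For every integer $k\ge\tilde n$,*

$$\log\frac{\det\Delta_{k+1}}{\det\Delta_k}\le\Lambda(k,\tilde n).$$

*Proof.* Replacing $T$ by $G^{-1/2}TG^{1/2}$, we may assume $G=I$. By a unitary similarity we may take $T$ lower triangular, and by continuity we may take it nonsingular. The left side is then $d_n(k)$.

Put

$$\beta=k/\tilde n\ge1,\qquad \ell=4n^{1/3}\beta,\qquad \kappa=4/\ell^2.$$

Let $Y$ be a random variable with density $\psi(y)=\kappa\min(y,\ell-y)$ on $(0,\ell)$ and $\psi=0$ elsewhere. The integers

$$J_\nu=\lceil Y+(\nu-1)\beta\rceil,\qquad 1\le\nu\le n+1,$$

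satisfy the hypothesis of Lemma 3.2, because $\beta\ge1$ and $\ell+n\beta=k$. We take expectations in (8).

Fix a pair $(\nu,i)$ and put $x=i-(\nu-1)\beta$. This pair contributes $a\log(1+\alpha_\nu(i))+b\log(1-\alpha_\nu(i))$, where

$$a=\Pr(J_\nu\le i\le J_{\nu+1})=\int_{x-\beta-1}^{x}\psi,\qquad b=\Pr(J_\nu<i<J_{\nu+1})=\int_{x-\beta}^{x-1}\psi.$$

The contribution vanishes unless $0<x<\ell+\beta+1$. In that range, maximizing over $\alpha_\nu(i)$ bounds it by

$$\tfrac12\Lambda(a+b,a-b)=\frac{a+b}{2}\,\theta^2\varphi(\theta),\qquad \theta=\frac{a-b}{a+b}.\tag{9}$$

There are two kinds of pairs.

1. *Pairs with $\beta+1\le x\le\ell$.* The two intervals of integration are concentric, and $\psi$ is concave on the larger one. Comparing mean values gives $(\beta-1)a\le(\beta+1)b$, that is, $\theta\le1/\beta$. Summing over all pairs, we also have
$$\sum_{\nu,i}\frac{a+b}{2}=\mathbb E(J_{n+1}-J_1)\le n\beta+1\le(n+1)\beta.$$
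Hence these pairs contribute at most $(n+1)\varphi(1/\beta)/\beta$ in total.

2. *Pairs with $0<x<\beta+1$ or $\ell<x<\ell+\beta+1$.* By the symmetry of $\psi$ it suffices to estimate (9) in the first range. Since $\beta+1\le\ell/2$, we have $a=\kappa x^2/2$. If $x\ge1$, then
$$a-b=\int_{x-1}^x\psi+\int_{x-\beta-1}^{x-\beta}\psi\le\kappa\big(x-\tfrac12\big)+\tfrac\kappa2=\kappa x.$$
If $x<1$, then $a-b\le a\le\kappa x$ as well. Thus (9) is at most
$$\frac{(a-b)^2}{2a}\log4\le\kappa\log4.$$
For each $\nu$ there are at most $2(\beta+2)\le6\beta$ such pairs. Their total contribution is at most
$$6n\beta\kappa\log4=\frac{3\log4}{2}\cdot\frac{n^{1/3}}{\beta}\le\frac{3n^{1/3}}{\beta}.$$

Since $\varphi\ge1$ and $n+1+3n^{1/3}\le\tilde n$, the two totals add up to at most $\tilde n\varphi(1/\beta)/\beta=\Lambda(k,\tilde n)$. ∎

We can now prove the upper bound for Eq. (1).

**Theorem 3.2.** *Suppose that Eq. (1) has a positive definite solution.*

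1. *For $f$ of either type and $k\ge2\tilde n+2$, we have $\delta(k)\le\tilde n^2/(k-\tilde n-2)$.*
2. *For $f$ of linear type and $k\ge\tilde n$, we have $\delta(k)\le\Lambda(k,\tilde n)$.*

*Proof.* Normalize $X_M=I$. Then $\rho(f(A)A)\le1$ by Lemma 2.1.

1. Let $i=\lfloor(k-1)/2\rfloor$, so that $2i+1\le k$ and $i\ge(k-2)/2\ge\tilde n$. Since $\delta$ is nonincreasing, Lemma 2.1, Theorem 3.1 and (4) give
$$2\delta(k)\le\delta(2i)+\delta(2i+1)=\log\frac{\det W_{2i+2}}{\det W_{2i}}\le\frac{\tilde n^2}{i-\tilde n/2}\le\frac{2\tilde n^2}{k-\tilde n-2}.$$

2. Here $\rho(A)\le1$. Apply Theorem 3.1 with $T=A$ and $G=I$, and use parts 1 and 3 of Lemma 2.1. ∎

**Remark 3.2.** The reduction in [2] to a standard equation merges two steps of (2) into one. Since $\log\det$ is additive over those two steps, the reduction loses no factor of $2$ in part 1. This is why the conjugate type has the same leading constant as the linear type.

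## 4. Two extremal examples

Both examples have the following form.

**Lemma 4.1.** *Let $A$ be real with $\rho(A)\le1$, and let $Q=I+A^\top A$. Then iteration (2) is the same for $f(X)=X$ and $f(X)=\overline X$, and $X_M=I$.*

*Proof.* The identity matrix is a solution, and all iterates are real. By Lemma 2.1 and Theorem 3.1, $X_k\ge I$ and $\det X_k\to1$. Hence $X_k\to I$. ∎

By Proposition 1.1, such an example gives an equation with the same errors for every $f$.

### 4.1. An error concentrated in one direction

**Theorem 4.1.** *Let $N$ have ones on its superdiagonal and zeros elsewhere. Put $A=I+tN$ and $Q=I+A^\top A$, and let $t\to\infty$.*

1. *If $k<n$, then $\varepsilon_1(k)\to\infty$.*
2. *If $k\ge n$, then*
$$\liminf_{t\to\infty}\varepsilon_1(k)\ge\log\frac{(k+n)!\,(k-n)!}{(k!)^2}\ge\Lambda(k+1,n)\ge\frac{n^2}{k+1}.$$

*Proof.* Write $A=D^{-1}A_0D$, where $A_0=I+N$ and $D=\operatorname{diag}(t^{1-n},\dots,t^{-1},1)$. Let $e_n$ be the last column of $I$. The entries of $A_0^ie_n$ are $\binom i{n-1},\dots,\binom i0$. So for each $g\in\mathcal P$ there is a vector $c$ with $c^\top A_0^ie_n=g(i)$ for all $i\ge0$. For $g\neq0$, Lemma 2.1 and the Cauchy–Schwarz inequality give

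$$e_n^\top X_ke_n-1=(A_0^ke_n)^\top\Big(\sum_{i<k}A_0^iD^2(A_0^i)^\top\Big)^{-1}A_0^ke_n\ge\frac{g(k)^2}{\sum_{i<k}\|D(A_0^i)^\top c\|_2^2}.$$

As $t\to\infty$, we have $D\to e_ne_n^\top$, and the last denominator tends to $\sum_{i<k}g(i)^2$.

1. Take $g(x)=x(x-1)\cdots(x-k+1)$.

2. The determinant formula for a rank-one update and part 2 of Lemma 1.1 give
$$1+\max_{0\ne g\in\mathcal P}\frac{g(k)^2}{\sum_{i<k}g(i)^2}=\frac{H_{k+1}}{H_k}=\prod_{l=0}^{n-1}\frac{k+1+l}{k-l}=\frac{(k+n)!\,(k-n)!}{(k!)^2}.$$
Call this number $\Gamma_k$. Then $\Gamma_k\to1$ as $k\to\infty$, and $\Gamma_{k+1}/\Gamma_k=1-n^2/(k+1)^2$. Since $\partial_x\Lambda(x,n)=\log(1-n^2/x^2)$,
$$\log\Gamma_k=-\sum_{i>k}\log\Big(1-\frac{n^2}{i^2}\Big)\ge-\int_{k+1}^\infty\log\Big(1-\frac{n^2}{x^2}\Big)dx=\Lambda(k+1,n).$$
The final inequality of part 2 is (4). ∎

### 4.2. An error spread over many directions

The second example is the shift operator on $\mathcal P$, written in a suitable basis. Fix $\gamma\ge32$ and define

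$$m(x)=\min(1,e^{-\gamma x}),\qquad w_t(x)=m(x-t)-m(x)\quad(t>0).$$

These weights are nonnegative and vanish for $x\le0$. The weight $w=w_1$ is continuous. It equals $1-e^{-\gamma x}$ on $[0,1]$ and $(1-e^{-\gamma})e^{-\gamma(x-1)}$ on $[1,\infty)$. In particular,

$$w'\ge0\ \text{ on }(0,1),\qquad w'=-\gamma w\ \text{ on }(1,\infty).\tag{10}$$

Give $\mathcal P$ the inner product of $L_2(w)$, and define a self-adjoint operator $B$ on $\mathcal P$ by

$$\langle Bg,g\rangle=\int_1^\infty g^2w.$$

Let $1\ge p_1\ge\dots\ge p_n\ge0$ be its eigenvalues. We count those near $1$ by comparing $\operatorname{tr}B$ with $\operatorname{tr}B^2$, as Landau did for concentration operators [9].

**Lemma 4.2.** *We have*

$$\sum_lp_l\ge\frac{n^2}{\gamma+4n},\qquad \sum_lp_l(1-p_l)\le3n\sqrt{2/\gamma}.$$

*Proof.* Let $\phi_0,\dots,\phi_{n-1}$ be the orthonormal polynomials for $w$, and put $K=\sum_l\phi_l^2$. Then $\operatorname{tr}B=\int_1^\infty Kw$.

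Since $\int x\phi_l'\phi_lw=l$, integration by parts gives

$$-\int_0^\infty xKw'=\int_0^\infty(K+xK')w=n+n(n-1)=n^2.$$

By (10) and part 4 of Lemma 1.1,

$$n^2\le\gamma\int_1^\infty xKw=\gamma\operatorname{tr}B+\gamma\int_1^\infty(x-1)Kw\le(\gamma+4n)\operatorname{tr}B.$$

This is the first inequality.

Next, let $\partial$ denote differentiation on $\mathcal P$ and $\partial^*$ its adjoint. Integration by parts and (10) give

$$\langle(\partial+\partial^*)g,g\rangle=-\int_0^\infty g^2w'\le\gamma\langle Bg,g\rangle,$$

$$\langle(B\partial+\partial^*B)g,g\rangle=\int_1^\infty(g^2)'w=\gamma\langle Bg,g\rangle-w(1)g(1)^2.$$

Taking traces and using $B\ge0$, we find

$$\gamma\operatorname{tr}B-w(1)K(1)=\operatorname{tr}\big(B(\partial+\partial^*)\big)\le\gamma\operatorname{tr}B^2.$$

Therefore $\sum_lp_l(1-p_l)\le K(1)/\gamma$.

Finally, $K(1)$ is the maximum of $g(1)^2/\langle g,g\rangle$ over nonzero $g\in\mathcal P$, and $w\ge1/3$ on $[1/2,\,1+1/\gamma]$. Part 3 of Lemma 1.1 on this interval gives $K(1)\le3n\sqrt{2\gamma}$. ∎

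**Theorem 4.2.** *Let $j\ge1$ and $k\ge n^2/j$ be integers, and let $\sigma>0$ satisfy $j+\sigma\le n/8$. There is a real $A$, all of whose eigenvalues are $1$, such that the equation with $Q=I+A^\top A$ has*

$$\varepsilon_j(k)\ge\Big(1-\frac{12\sqrt{j+\sigma}}{\sigma}\Big)\Big(1-\frac{4(j+\sigma)}{n}\Big)\frac{n^2}{(j+\sigma)(k+1)}.$$

*Proof.* Put

$$\gamma=\frac{n^2}{j+\sigma}-4n,\qquad h=\frac1{k+1},\qquad z=\gamma h.$$

The hypotheses give $\gamma\ge n^2/(2(j+\sigma))\ge4n\ge32$ and $z\le1$.

By Lemma 4.2, $\sum_{l\ge j}p_l\ge(j+\sigma)-(j-1)>\sigma$, and

$$(1-p_j)\sum_{l\ge j}p_l\le\sum_lp_l(1-p_l)\le6\sqrt{j+\sigma}.$$

Hence

$$1-p_j\le\frac{6\sqrt{j+\sigma}}{\sigma}.\tag{11}$$

Choose a basis of $\mathcal P$ that is orthonormal for $w_h$. Let $A^\top$ be the matrix of the shift $g(x)\mapsto g(x+h)$ in this basis. All its eigenvalues are $1$, so $X_M=I$ by Lemma 4.1. If $g$ has coordinate vector $c$, then

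$$c^\top W_ic=\sum_{l=0}^{i-1}\int g(x+lh)^2w_h(x)\,dx=\int g^2w_{ih},$$

because the translates of $w_h$ telescope. Thus $W_{k+1}$ and $W_k$ are the Gram matrices for $w$ and $w_{1-h}$.

We have $w_{1-h}\le w$ everywhere and $w_{1-h}\le e^{-z}w$ on $[1,\infty)$. So, for $g$ in the span of the first $j$ eigenvectors of $B$,

$$\frac{c^\top W_kc}{c^\top W_{k+1}c}\le1-p_j(1-e^{-z})=e^{-z}\big(1+(1-p_j)(e^z-1)\big).$$

By Lemma 2.1, $X_k$ has the same eigenvalues as $W_k^{-1}W_{k+1}$. The Courant–Fischer theorem and the bound $e^z-1\le2z$ now give

$$\varepsilon_j(k)\ge z-\log\big(1+(1-p_j)(e^z-1)\big)\ge z\big(1-2(1-p_j)\big).$$

Insert (11) and the value of $z$. ∎

Together with Theorem 3.2, the examples determine the worst case.

**Theorem 4.3.** *Take suprema over all equations (1) of size $n$, with a given $f$, that have a positive definite solution. The following statements hold uniformly in $f$.*

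1. *As $n\to\infty$ and $k/n\to\infty$, both $\sup\delta(k)$ and $\sup\varepsilon_1(k)$ equal $(1+o(1))n^2/k$.*
2. *For $f$ of linear type, both equal $(1+o(1))\Lambda(k,n)$ as $n\to\infty$, uniformly in $k\ge\tilde n$.*
3. *As $j\to\infty$ and $j/n\to0$, uniformly in $k\ge n^2/j$,*
$$\sup\varepsilon_j(k)=(1+o(1))\frac{n^2}{jk}.$$
4. *For all $1\le j\le n/3200$ and $k\ge n^2/j$, the quantity $\sup\varepsilon_j(k)$ lies between two positive absolute multiples of $n^2/(jk)$.*

*Proof.* All upper bounds follow from Theorem 3.2 and $\varepsilon_j(k)\le\delta(k)/j$. In parts 3 and 4 that theorem applies because $k/n\ge n/j$.

The lower bounds in parts 1 and 2 follow from Theorem 4.1. For part 2, the uniform continuity of $\varphi$ shows that $\Lambda(k,\tilde n)/\Lambda(k+1,n)\to1$ uniformly in $k\ge\tilde n$, and $\Lambda(k,n)$ lies between these two values.

For part 3, take $\sigma=j^{3/4}$ in Theorem 4.2. For part 4, take $\sigma=399j$, which gives $\varepsilon_j(k)\ge n^2/(4800jk)$. ∎

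## 5. The accelerated iteration

In the notation of [2], we have $Q^{(i)}=X_{2i}$ [2, Remark 5.1]. The acceleration of order $r\ge2$ [2, Algorithm 4.2] produces

$$\widehat Q^{(s)}=Q^{(r^{s-1})}=X_{2r^{s-1}}.$$

The critical case is $\rho(T)=1$, with $T$ as in Lemma 2.1. The following step count holds whether or not the equation is critical.

**Theorem 5.1.** *Let $0<\eta\le1$, and assume exact arithmetic.*

1. *If $2r^{s-1}\ge\tilde n^2/\eta+\tilde n+2$, then every equation (1) with a positive definite solution satisfies*
$$\det\widehat Q^{(s)}\le e^\eta\det X_M,\qquad X_M\le\widehat Q^{(s)}\le e^\eta X_M.$$
2. *If $2r^{s-1}<n^2/\eta-1$, then for every $f$ there is a noncritical equation for which $\widehat Q^{(s)}\le e^\eta X_M$ fails.*

*Thus the worst-case number of steps is $\log_r(n^2/\eta)+O(1)$, with an absolute implied constant.*

*Proof.* Put $k=2r^{s-1}$.

1. The hypothesis implies $k\ge2\tilde n+2$, and Theorem 3.2 gives $\varepsilon_1(k)\le\delta(k)\le\eta$.

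2. Here $n^2/(k+1)>\eta$, so Theorem 4.1 supplies a real $A$ with $\varepsilon_1(k)>\eta$. Replace $A$ by $\theta A$ and $Q$ by $I+\theta^2A^\top A$, where $0<\theta<1$. This equation is noncritical, and $X_M=I$ by Lemma 4.1. By continuity, $\varepsilon_1(k)>\eta$ still holds for $\theta$ close to $1$.

The last assertion follows because $\tilde n\le5n$. ∎

**Remark 5.1.**

1. Each use of the group-like law adds two indices that are already available. After $s$ uses, the best available iterate is therefore $X_{2^{s+1}}$. Every schedule of such uses, including [2, Algorithm 4.3], needs at least $\log_2(n^2/\eta)-O(1)$ of them in the worst case. Doubling attains this count.

2. The equation with the minus sign admits no bound on the relative error in terms of $n$ and $k$ alone. Consider $x-a^2/x=1$ with $x_1=1$, and let $a\to\infty$. Induction gives $x_{2i-1}\to i$ and $x_{2i}\sim a^2/i$, whereas $x_M\sim a$.

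## 6. Concluding Remark

For every operator $f$ in the class of [2], the worst total relative error of the $k$th iterate is asymptotic to $n^2/k$ when $1\ll n\ll k$. This error can lie in one direction. It can also be divided almost equally among $j$ directions when $1\ll j\ll n$ and $k\ge n^2/j$.

Three questions are not settled here. The first is whether the first example is exactly extremal for the determinant, that is, whether

$$\det X_k\le\frac{(k+n)!\,(k-n)!}{(k!)^2}\,\det X_M$$

holds for all $k\ge n$. The second is the sharp constant for $\varepsilon_j(k)$ when $j\ge2$ is fixed or $j$ is comparable to $n$. The third is the sharp bound for the conjugate type when $k$ is comparable to $n$.
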